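# OPTIMAL TRANSPORT STRATEGIES AGAINST GENERATIVE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model that has seen a few observations of a user can try to pass an authentication test by fabricating more. Mor et al. (2020) modeled this threat as a zero-sum game and solved it for IID Gaussian observations under a flat prior, leaving other distributions and non-IID data open. We solve the game, up to an explicit error, for every source made of independent and individually weak features. The features may have arbitrary distributions and priors, the observations need not be IID, and the sample sizes are unrestricted. The game value is $\Phi(\sqrt T/2)$, where $T$ is a weak optimal transport cost. The attacker plays the optimal coupling, and the authenticator is built from the dual potentials. For identically distributed features from a broad class of exponential families, the formula holds uniformly over priors on a bounded set, with no weakness assumption. We also give a closed-form high-dimensional solution for Gaussian sources with Gaussian priors. It interpolates between our formula and that of Mor et al.

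## 1 INTRODUCTION

Authentication systems increasingly rely on sensor data such as faces and voices, which is also the data that generative models imitate best. An attacker with a few leaked observations of a user can synthesize new ones and present them as genuine. The designer of such a system needs to know how well the best attack can do, and which test withstands it.

Mor et al. (2020) posed this question as a game between an attacker and an authenticator, each holding a finite sample. They characterized the optimal attack implicitly, as the minimizer of an $\ell_1$ distance over all generators. They found it explicitly for a Gaussian source with known covariance and an improper uniform prior on the mean. They then asked for explicit strategies for other distributions and for non-IID observations.

Our starting point is that a high-dimensional source is often recognized through many small clues. Each feature of a test sample slightly changes what we predict about the registered sample, and this change is a vector in a Hilbert space. A fake sample is exposed by the gap between the vector it claims and the average vector that the attacker's knowledge supports. Closing this gap, while keeping the fake sample plausible on its own, is a transport problem.

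We prove that this transport problem determines the value of the game and the strategies of both players (Theorem 4.1). The error bound has an absolute constant, and it holds against attackers that coordinate all the features. We then specialize to IID observations (Corollaries 4.2 and 4.3). Finally, we treat Gaussian features of any strength under a proper Gaussian prior (Theorem 4.4). There, matching the sufficient statistic of the leak, which is optimal under the flat prior, can be caught with probability near one even when the optimal attack is almost undetectable.

The solution of Mor et al. is exact in every dimension. Ours covers far more sources, but it is exact only in a high-dimensional limit.

## 2 PROBLEM STATEMENT

Consider a system that stores $k$ observations of a user and requests $n$ more at login, while $m$ observations have leaked. Each observation consists of $d$ features, such as the bits of a biometric code.

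**Notation.** Let $A$, $X$ and $Y$ be the registration, genuine test and leaked samples. Their restrictions to feature $i$ are $A_i,X_i,Y_i$, with values in standard Borel spaces. We assume that the triples $(A_i,X_i,Y_i)$, $i\le d$, are independent. The law of each triple is arbitrary. In the *IID model* of Mor et al., a parameter $\Theta_i$ is drawn from a prior $Q_i$, and $A_i,X_i,Y_i$ consist of $k,n,m$ independent draws from $f_{i,\Theta_i}$. In that model we assume $n>m$, since otherwise the attacker can replay the leak.

We write $\Phi$ for the standard normal distribution function, $I[\cdot]$ for an indicator, and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$ for a random vector $U$.

**The Authentication Game.** Both players know all the laws. An attacker $\mathcal G$ is any randomized map from $Y$ to a fake sample $\tilde X$. An authenticator $\mathcal D$ maps a registration sample and a test sample to $\{0,1\}$, possibly at random, with 1 meaning acceptance. The payoff and the game value are

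$$V(\mathcal D,\mathcal G)=\tfrac12\,\mathbb P[\mathcal D(A,X)=1]+\tfrac12\,\mathbb P[\mathcal D(A,\tilde X)=0],\qquad V_{game}=\sup_{\mathcal D}\inf_{\mathcal G}V(\mathcal D,\mathcal G).$$

A pair $(\mathcal D^*,\mathcal G^*)$ *solves the game with value $v$ and error $e$* if

$$V(\mathcal D^*,\mathcal G)\ge v-e\ \ \text{for all }\mathcal G,\qquad V(\mathcal D,\mathcal G^*)\le v+e\ \ \text{for all }\mathcal D.$$

The maximin and minimax values then both lie within $e$ of $v$.

**Weak Features.** Let $\mu_i$ be the law of $A_i$, and let $\mathbb H_i$ be the mean-zero subspace of $L^2(\mu_i)$. Write the conditional law of $A_i$ as $(1+\xi_{i,x})\mu_i$ given $X_i=x$, and as $(1+\zeta_{i,y})\mu_i$ given $Y_i=y$. We call $\xi_{i,x}$ and $\zeta_{i,y}$ the *signatures* of $x$ and $y$. For $\epsilon>0$, the source is *$\epsilon$-weak* if these densities exist and

$$\sum_i\mathbb E\!\int(|\xi_{i,X_i}|-\epsilon)_+^2\,d\mu_i\le\epsilon^2,\qquad\sum_i\mathbb E\!\int(|\zeta_{i,Y_i}|-\epsilon)_+^2\,d\mu_i\le\epsilon^2.\tag{2.1}$$

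This Lindeberg-type condition holds, for example, if all signatures are bounded by $\epsilon$. It does not limit the total information in the $d$ features.

## 3 RELATED WORK

**Generative attacks:** The game and its flat-prior Gaussian solution are due to Mor et al. (2020), the closest work to ours. They remark that Gaussian priors admit similar results, but give no statement or proof. Theorem 4.4 uses their way of generating a Gaussian sample with a prescribed mean.

**Sample amplification:** Le Cam (1974) and Mammen (1986) studied how well a larger IID sample can be simulated from a smaller one. Axelrod et al. (2020; 2024) developed the high-dimensional theory, with an exact answer for Gaussian means and answers up to constant factors for many product models. Their verifier knows the source, which is chosen in the worst case. Our authenticator has a finite sample and a prior, and we determine its accuracy up to a vanishing additive error.

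**Comparison of experiments:** If $A$ is viewed as a parameter, the attacker minimizes a prior-weighted deficiency (Torgersen, 1991). Perfect simulation is governed by the convex order of posteriors (Blackwell, 1953), and appears in cryptography as simulatability (Maurer & Wolf, 2003). Representing small changes of a distribution by vectors is also standard (e.g., Borade & Zheng, 2008).

**Weak optimal transport:** Our cost and its duality theory come from Gozlan et al. (2017). Gozlan & Juillet (2020) and Alfonsi et al. (2020) identified it with a Wasserstein projection in the convex order. The first part of Lemma B.3 is a finite instance of that theory. To our knowledge, its connection to the value of the authentication game is new.

**Adversarial hypothesis testing:** Barni & Tondi (2016) use optimal transport to analyze an attacker with a distortion budget. There the transport cost is one of the rules of the game. Our attacker is unconstrained, and the cost comes out of the analysis.

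## 4 THEORETICAL RESULTS

Sec. 4.1 solves the game for weak sources, Sec. 4.2 specializes to IID observations, and Sec. 4.3 treats Gaussian features of any strength. Full proofs are in the appendix.

### 4.1 The optimal strategies for general sources

For square-integrable random vectors $U,U'$ in a separable Hilbert space, the weak transport cost is

$$\mathcal T(U,U')=\inf\ \mathbb E\big\|U-\mathbb E[U'\mid U]\big\|^2,$$

where the infimum is over all couplings of their laws. Set

$$T_i=\mathcal T(\xi_{i,X_i},\zeta_{i,Y_i}),\qquad T=\sum_iT_i.\tag{4.1}$$

We describe the strategies for finitely valued signatures. In general they are applied to the clipped and rounded signatures of Lemma B.2, with $T$ recomputed from these.

Let $\gamma_i$ be an optimal coupling in (4.1), and put

$$b_{i,x}=\mathbb E_{\gamma_i}[\zeta\mid\xi=\xi_{i,x}],\qquad r_{i,x}=\xi_{i,x}-b_{i,x},\qquad W(x)=\sum_i\|r_{i,x_i}\|^2.$$

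By Lemma B.3 there are potentials $u_i,v_i$ with $\mathbb E\,v_i(Y_i)=0$ and

$$\langle r_{i,x},\zeta_{i,y}\rangle\le u_i(x)+v_i(y)\quad\text{for all }x,y,\tag{4.2}$$

with equality on the support of $\gamma_i$.

**Theorem 4.1.** *Let the source be $\epsilon$-weak. Let $\mathcal G^*$ treat each feature independently: it draws a signature $\xi$ from $\gamma_i$ given $\zeta=\zeta_{i,Y_i}$, and then draws $\tilde X_i$ from the law of $X_i$ given $\xi_{i,X_i}=\xi$. Let*

$$\mathcal D^*(a,x)=I\Big[\,W(x)\ge\frac T2\ \text{ and }\ \sum_i\big(r_{i,x_i}(a_i)-u_i(x_i)\big)>\frac{W(x)+T}{4}\,\Big].\tag{4.3}$$

*If $T>0$, then $(\mathcal D^*,\mathcal G^*)$ solves the game with value $\Phi(\sqrt T/2)$ and error $C\epsilon(1+T^{-1/2})$. For every $T\ge0$,*

$$\big|V_{game}-\Phi(\sqrt T/2)\big|\le C\sqrt\epsilon .$$

*Here $C$ is an absolute constant.*

The main difficulty in the proof (see Sec. B) is that the attacker controls both the mean and the variance of the test statistic, and can choose them after seeing the whole leak. Inequality (4.2) caps the mean. The variance is close to $W$, and the threshold charges for it, since $(W+T)/(4\sqrt W)\ge\sqrt T/2$ for every $W$. We also show that the potentials fluctuate too little to matter.

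In particular, coordinating the features gains the attacker essentially nothing. The theorem uses only the laws of $(A_i,X_i)$ and $(A_i,Y_i)$, so it applies unchanged when the observations form time series or the leak comes from a different sensor.

### 4.2 IID observations

For fixed sample sizes and identically distributed features, the weakness assumption can often be removed. Features that are not weak let the authenticator win, and the formula predicts this too.

**Corollary 4.2.** *Let $f_\theta=\exp(\langle\theta,\tau\rangle-\psi(\theta))$ be an exponential family, with $\psi$ finite and $\nabla^2\psi$ positive definite on $\mathbb R^p$. In the IID model, let all features follow this family with a common prior, supported in $\{\|\theta\|\le B\}$. Then*

$$\big|V_{game}-\Phi(\sqrt{dT_1}/2)\big|\le Cd^{-1/4},$$

*where $C$ depends on the family, $B$, $n$ and $k$, but not on the prior.*

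This covers Gaussian means, Poisson counts and categorical features. Uniformity is the substance of the statement: the prior may depend on $d$, so the formula describes the whole transition from $1/2$ to $1$.

The cost simplifies when all users resemble the population. Let $\bar f_i=\mathbb E f_{i,\Theta_i}$ and $g_{i,\theta}=f_{i,\theta}/\bar f_i-1$. Define

$$K_i(z,z')=\mathbb E\,g_{i,\Theta_i}(z)g_{i,\Theta_i}(z'),\qquad S_{i,j}=\sum_{l=1}^jK_i(\cdot,Z_l)\in L^2(\bar f_i),$$

where the $Z_l$ are IID with law $\bar f_i$. Let $\|K_i\|$ be the norm in $L^2(\bar f_i\otimes\bar f_i)$.

**Corollary 4.3.** *In the IID model, with arbitrary families and priors, suppose that $|g_{i,\theta}|\le\eta$ for all $i,\theta$. Then*

$$\Big|V_{game}-\Phi\Big(\tfrac12\Big(k\sum_i\mathcal T(S_{i,n},S_{i,m})\Big)^{1/2}\Big)\Big|\le C_{n,k}\,\eta,$$

*and*

$$(\sqrt n-\sqrt m)^2\|K_i\|^2\le\mathcal T(S_{i,n},S_{i,m})\le\frac{(n-m)^2}{n}\|K_i\|^2.\tag{4.4}$$

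Both corollaries are proved in Sec. C. When $K_i$ has rank one, the transport problem is scalar and has a known closed form (Alfonsi et al., 2020). Namely, $\mathcal T(U,U')=\int_0^1(G')^2$, where $G$ is the greatest convex minorant of $p\mapsto\int_0^p(F_U^{-1}-F_{U'}^{-1})$ and $F^{-1}$ denotes a quantile function.

As an example, take bits with $f_\theta(z)=(1+\theta z)/2$ for $z=\pm1$, and centered priors on $[-\eta,\eta]$ with variances $s_i$. Let $m=1$, and let $R_n$ be a sum of $n$ fair signs. The conditional mean of a fair sign can be any centered variable in $[-1,1]$. The closest one to $R_n$ is $R_n$ clipped to that interval, so

$$\mathcal T(S_{i,n},S_{i,1})=s_i^2\,\mathbb E(|R_n|-1)_+^2 .$$

For $n=5$ the coefficient is $9/4$. The lower bound in (4.4), which Sec. 4.3 shows is the Gaussian coefficient, is about $1.53$. Thus the game depends on the shape of the distribution even as $d\to\infty$.

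### 4.3 The Gaussian case

Let the observations be IID $\mathcal N(\theta,\Sigma)$ with prior $\mathcal N(0,\Sigma_0)$, where both matrices are positive definite. This is the two-covariance model used in verification (Ioffe, 2006). Choose coordinates in which $\Sigma$ is the identity and $\Sigma_0=\mathrm{diag}(\lambda_i)$. Let $a_i,x_i,y_i$ be the coordinates of the registration, test and leaked sample means, divided by $\sqrt{\lambda_i+1/j}$ with $j=k,n,m$ respectively. For $j\in\{m,n\}$, put

$$\rho_{i,j}=\frac{\lambda_i\sqrt{jk}}{\sqrt{(1+j\lambda_i)(1+k\lambda_i)}},\qquad\sigma_{i,j}^2=1-\rho_{i,j}^2 .$$

Define

$$\Delta_i=\operatorname{arccosh}(\sigma_{i,n}^{-2})-\operatorname{arccosh}(\sigma_{i,m}^{-2}),\qquad T_G=\tfrac12\sum_i\Delta_i^2,$$

and let $\ell_i$ be the positive root of $\ell^2-\rho_{i,m}\rho_{i,n}\ell=\sigma_{i,n}^2$.

**Theorem 4.4.** *Let $\epsilon=\max_i\Delta_i$ and $\eta=(\epsilon+\epsilon/\sqrt{T_G})^{2/3}$. Let $\mathcal G^*$ choose the mean $\bar X$ for which $x_i=\ell_iy_i$, draw standard Gaussian vectors $N_1,\dots,N_n$, and output the points $N_j-\bar N+\bar X$.*

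*Let $\phi_i(a_i,x_i)$ be the log-likelihood ratio of the genuine law to the law under $\mathcal G^*$. Let $R=\sum_i(\sigma_{i,m}\,\partial\phi_i/\partial a_i)^2$, let $R_0$ be its mean under $\mathcal G^*$, and set*

$$\mathcal D^*=I\Big[\sum_i\phi_i>0\ \text{ and }\ |R-R_0|\le\eta R_0\Big].$$

*Then $(\mathcal D^*,\mathcal G^*)$ solves the game with value $\Phi(\sqrt{T_G}/2)$ and error $C\eta$. If $\Sigma_0=\lambda\Sigma$ and $d\ge2$, then for all $\lambda,m,n,k$,*

$$\big|V_{game}-\Phi(\sqrt{T_G}/2)\big|\le C\Big(\frac{\log d}{d}\Big)^{1/3}.$$

*Here $C$ is an absolute constant.*

The proof (see Sec. D) shows that $\mathcal G^*$ maximizes the conditional mean of its own log-likelihood ratio. The test on $R$ prevents the attacker from changing the conditional variance.

For $\Sigma_0=\lambda\Sigma$, the two ends of the formula are

$$T_G\to\frac d2\log^2\frac{n(m+k)}{m(n+k)}\quad(\lambda\to\infty),\qquad T_G\sim dk\lambda^2(\sqrt n-\sqrt m)^2\quad(\lambda\to0).$$

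The first gives the normal approximation of the value in Corollary 4.3 of Mor et al. The second corresponds to the lower bound in (4.4).

The prior also changes the attack. Fix $m,n,k$, and let $d\to\infty$ with $\lambda=o(d^{-1/2})$, so that $V_{game}\to1/2$. The flat-prior attack sets $\bar X=\bar Y$. It produces $\|\bar X\|^2/d\to1/m$ in probability, against $1/n$ for genuine samples, and is therefore detected with probability tending to one.

## 5 CONCLUSIONS

For sources with many independent weak features, the authentication game reduces to weak optimal transport. The primal solution gives the attacker, the dual gives the authenticator, and the cost gives the value. In this regime, this answers the questions of Mor et al. about non-Gaussian and non-IID sources. For Gaussian sources, one formula connects the regime to their flat-prior solution. General dependence between features, and exact solutions for general sources in fixed dimension, remain open.

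## A INTRODUCTION TO THE APPENDIX

Sec. B proves Theorem 4.1, Sec. C proves its corollaries, and Sec. D proves Theorem 4.4. Implied constants are absolute, except in Sec. C. We repeatedly use $\sup_z|\Phi((1+\delta)z)-\Phi(z)|=O(|\delta|)$, and the following two normal approximations.

**Fact A.1 (Berry–Esseen).** A sum of independent variables, each bounded by $\epsilon$ in absolute value, with total variance $\sigma^2$, is within Kolmogorov distance $O(\epsilon/\sigma)$ of the normal law with the same mean and variance.

**Fact A.2.** Let $h$ be a polynomial of degree at most two in a standard Gaussian vector, with variance $\sigma^2$ and Hessian of operator norm at most $\epsilon$. Then $h$ is within total variation distance $O(\epsilon/\sigma)$ of the normal law with the same mean and variance.

Indeed, Chatterjee (2009, Theorem 2.2) bounds this distance by $2\sqrt5\,\sigma^{-2}(\mathbb E\|\nabla h\|^4\,\mathbb E\|\nabla^2h\|_{op}^4)^{1/4}$. Since $\nabla h$ is Gaussian, $\mathbb E\|\nabla h\|^4\le3(\mathbb E\|\nabla h\|^2)^2\le12\sigma^4$.

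## B LEMMAS AND PROOFS FOR SEC. 4.1

### B.1 Technical lemmas

**Lemma B.1.** *We have $\sqrt{\mathcal T(U,U')}\ge\|U\|_2-\|U'\|_2$. For any jointly distributed pairs $(U,\hat U)$ and $(U',\hat U')$,*

$$\Big|\sqrt{\mathcal T(U,U')}-\sqrt{\mathcal T(\hat U,\hat U')}\Big|\le\|U-\hat U\|_2+\|U'-\hat U'\|_2 .$$

*Proof.* The first claim follows from the triangle and Jensen inequalities. For the second, extend any coupling of $U,U'$ to a Markov chain $\hat U-U-U'-\hat U'$. Then

$$\begin{aligned}\|\hat U-\mathbb E[\hat U'|\hat U]\|_2&\le\|\hat U-\mathbb E[\hat U'|\hat U,U]\|_2\\&\le\|\hat U-U\|_2+\|U-\mathbb E[U'|U]\|_2+\|U'-\hat U'\|_2 .\end{aligned}$$

Take the infimum, and then exchange the roles of the two problems. □

For $h_i,h_i'\in\mathbb H_i$ with $h_i\ge-1$ and $|h_i'|\le1/2$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{TV}\Big(\bigotimes_i(1+h_i)\mu_i,\ \bigotimes_i(1+h_i')\mu_i\Big)^2\le\sum_i\|h_i-h_i'\|^2.\tag{B.1}$$

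**Lemma B.2.** *Let the source be $\epsilon$-weak, with $\epsilon\le1/4$. There are signatures $\xi'_{i,x},\zeta'_{i,y}\in\mathbb H_i$, bounded by $2\epsilon$, that take finitely many values, each with positive probability, and have the following property. Keep the laws of $X$ and $Y$, and define the laws of $(A,X)$ and $(A,Y)$ through $\xi'$ and $\zeta'$. Then every payoff $V(\mathcal D,\mathcal G)$ changes by at most $2\epsilon$, and $\sqrt T$ changes by at most $4\epsilon$.*

*Proof.* Clip $\xi_{i,x}$ to $[-\epsilon,\epsilon]$ and subtract the $\mu_i$-mean. The subtraction is the orthogonal projection onto $\mathbb H_i$, so by (2.1) the total mean squared change is at most $\epsilon^2$.

The set $\{h\in\mathbb H_i:|h|\le2\epsilon\}$ is bounded and separable. We can therefore round to finitely many of its elements so that $\sum_i\|\xi_{i,X_i}-\xi'_{i,X_i}\|_2^2\le4\epsilon^2$. Replace any value of probability zero by one of positive probability. Do the same for $\zeta$.

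The claim about payoffs follows from (B.1), applied conditionally on $X$ and on $Y$. The claim about $T$ follows from Lemma B.1 and Minkowski's inequality. □

The two modified laws may give $A$ different marginals. This is harmless, since the payoff uses them separately and the arguments below use $\mu_i$ only as a reference measure.

**Lemma B.3.** *Suppose the signatures are bounded by $\epsilon$ and take finitely many values, each with positive probability. Then potentials as in (4.2) exist, and $\operatorname{Var}v_i(Y_i)\le4\epsilon^2T_i$.*

*Proof.* Drop the index $i$. Let $\xi$ take the values $\xi_j$ with probabilities $\alpha_j$, and let $\zeta$ take the values $\zeta_l$. The cost of a coupling $\gamma$ is

$$\sum_j\alpha_j\Big\|\xi_j-\alpha_j^{-1}\sum_l\gamma_{jl}\zeta_l\Big\|^2 .$$

It attains its minimum on the polytope of couplings, and at a minimizer its derivative in $\gamma_{jl}$ is $-2\langle r_j,\zeta_l\rangle$. With $r$ held fixed, the minimizer therefore maximizes $\sum_{j,l}\gamma_{jl}\langle r_j,\zeta_l\rangle$ over couplings. Linear programming duality gives (4.2), with equality on the support. Shift $u$ and $v$ by opposite constants so that $\mathbb Ev=0$.

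Given $j,j'$, choose $l$ with $\gamma_{jl}>0$. Then

$$u_j-u_{j'}\le\langle r_j-r_{j'},\zeta_l\rangle\le\epsilon\|r_j-r_{j'}\| .$$

By symmetry this bounds $|u_j-u_{j'}|$. Squaring and averaging over independent $j,j'$ gives $\operatorname{Var}u\le\epsilon^2\mathbb E\|r\|^2=\epsilon^2T_i$. Finally, $v=\langle r,\zeta\rangle-u$ almost surely under $\gamma$, and $\mathbb E\langle r,\zeta\rangle^2\le\epsilon^2T_i$. The triangle inequality for standard deviations completes the proof. □

### B.2 Proof of Theorem 4.1

Put $e=\epsilon(1+T^{-1/2})$. For the first claim we may assume that $e$ is below a small absolute constant. Lemma B.2 changes the payoffs and $\Phi(\sqrt T/2)$ by $O(\epsilon)$, and changes $T$ by a factor $1+O(e)$. After doubling $\epsilon$, we may thus work under the hypotheses of Lemma B.3.

Since $|r_{i,x}|\le2\epsilon$, a genuine sample satisfies

$$\mathbb EW=T,\qquad\operatorname{Var}W\le4\epsilon^2T,\qquad\mathbb P[W<T/2]=O(e^2).\tag{B.2}$$

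Fix $x$, and let the $A_i$ be independent with laws $(1+h_i)\mu_i$, where $|h_i|\le\epsilon$. The sum $\sum_ir_{i,x_i}(A_i)$ has mean $\sum_i\langle r_{i,x_i},h_i\rangle$ and variance $W(1+O(\epsilon))$. If $W\ge T/2$, Fact A.1 shows that $\mathcal D^*$ accepts with probability

$$\Phi\left(\frac{\sum_i\big(\langle r_{i,x_i},h_i\rangle-u_i(x_i)\big)-(W+T)/4}{\sqrt W}\right)+O(e).\tag{B.3}$$

**Fake samples.** Fix any attacker and condition on $(Y,\tilde X)$. The $A_i$ are then independent, with $h_i=\zeta_{i,Y_i}$. If $W<T/2$, the sample is rejected. Otherwise let $G=\sum_iv_i(Y_i)$. By (4.2), (B.3) and $W+T\ge2\sqrt{WT}$, the acceptance probability is at most

$$\Phi\Big(-\frac{\sqrt T}2+\frac{|G|}{\sqrt{T/2}}\Big)+O(e).$$

Lemma B.3 gives $\mathbb E|G|\le2\epsilon\sqrt T$. Hence the attacker succeeds with probability at most $\Phi(-\sqrt T/2)+O(e)$.

**Genuine samples.** Condition on $X$, so that $h_i=r_{i,X_i}+b_{i,X_i}$. By the equality case of (4.2),

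$$\langle r_{i,x},b_{i,x}\rangle-u_i(x)=\mathbb E_{\gamma_i}[v_i\mid\xi=\xi_{i,x}].$$

The sum $G'$ of these terms at $X$ thus has mean zero and variance at most $4\epsilon^2T$. The argument of $\Phi$ in (B.3) is $(3W-T+4G')/(4\sqrt W)$. For $W\ge T/2$, it differs from $\sqrt T/2$ by $O\big((|W-T|+|G'|)/\sqrt T\big)$. By (B.2), a genuine sample is accepted with probability $\Phi(\sqrt T/2)+O(e)$.

Together, the two cases give $V(\mathcal D^*,\mathcal G)\ge\Phi(\sqrt T/2)-O(e)$ for every $\mathcal G$.

**The attacker's guarantee.** Under $\mathcal G^*$, the fake sample has the same law as $X$. Given the test sample $x$, the $A_i$ are independent under both hypotheses, with densities $1+\xi_{i,x_i}$ and $1+b_{i,x_i}$ respectively. The best response is to accept when $\sum_i\log(1+w_i(A_i))>0$, where $w_i=r_{i,x_i}/(1+b_{i,x_i})$.

We have $|w_i|=O(\epsilon)$. Under the fake law, $\mathbb Ew_i=0$ and $\mathbb Ew_i^2=\|r_{i,x_i}\|^2(1+O(\epsilon))$. Use the expansions

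$$\log(1+w)=w-\tfrac12w^2(1+O(\epsilon)),\qquad(1+w)\log(1+w)=w+\tfrac12w^2(1+O(\epsilon)).$$

They show that the log-likelihood ratio has mean $\pm\frac12W(1+O(\epsilon))$ and variance $W(1+O(\epsilon))$ under the two hypotheses. By Fact A.1, the best conditional accuracy is $\Phi(\sqrt W/2)+O(e)$ when $W\ge T/2$. Now (B.2) and the concavity of $W\mapsto\Phi(\sqrt W/2)$ give $V(\mathcal D,\mathcal G^*)\le\Phi(\sqrt T/2)+O(e)$ for every $\mathcal D$.

**The uniform bound.** We may assume $\epsilon\le1/4$. If $T\ge\epsilon$, then $e=O(\sqrt\epsilon)$. If $T<\epsilon$, then Lemma B.2, together with (B.1) applied conditionally on the test sample, gives $V(\mathcal D,\mathcal G^*)\le1/2+O(\sqrt T+\epsilon)$ for every $\mathcal D$. Since $V_{game}\ge1/2$, both $V_{game}$ and $\Phi(\sqrt T/2)$ are $1/2+O(\sqrt\epsilon)$. □

## C PROOFS FOR SEC. 4.2

### C.1 Proof of Corollary 4.2

Constants $c,C>0$ may depend on the family, $B$, $n$ and $k$. We first work with one feature. Let $s=\mathbb E\|\Theta-\mathbb E\Theta\|^2$. If $s=0$, both sides equal $1/2$, so assume $s>0$.

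**Weakness.** For a sample $z$ of size at most $n+k$, let $L_\theta(z)$ be its likelihood ratio against $\theta=0$. On the ball, $L_\theta(z)$, its reciprocal and its Lipschitz constant in $\theta$ are all at most $M(z)=C\exp(C\sum_l\|\tau(z_l)\|)$. Since $\psi$ is finite everywhere, each moment of $M$ is bounded uniformly over priors. We have

$$|\xi_x(a)|=\frac{|\operatorname{Cov}(L_\Theta(a),L_\Theta(x))|}{\mathbb EL_\Theta(a)\,\mathbb EL_\Theta(x)}\le sM(a)^2M(x)^2,\tag{C.1}$$

and likewise for $\zeta$. Since $(|\xi|-\epsilon)_+^2\le|\xi|^{12}/\epsilon^{10}$, the source is $\epsilon$-weak with $\epsilon=Csd^{1/12}$.

**A prediction gap.** Let $Z$ be the centered value of $\tau$ at the first registration observation. Put $U_n=\mathbb E[Z|X]$, $U_m=\mathbb E[Z|Y]$ and $\Gamma=\|U_n\|_2^2-\|U_m\|_2^2$.

To bound $\Gamma$, realize $Y$ as the first $m$ observations of $X$, and let $X'$ be the next one. Then $\Gamma=\|U_n-U_m\|_2^2$, and

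$$\mathbb E\langle U_n-U_m,\tau(X')\rangle=\mathbb E\big\|\nabla\psi(\Theta)-\mathbb E[\nabla\psi(\Theta)|Y]\big\|^2\ge cs .$$

For the inequality, replace $L_\theta(y)$ by its lower bound $1/M(y)$, integrate over $\theta$ first, and use $\|\nabla\psi(\theta)-\nabla\psi(\theta')\|\ge c\|\theta-\theta'\|$ on the ball. Cauchy–Schwarz now gives $\Gamma\ge cs^2$.

The linear map $h\mapsto\int Zh\,d\mu$ has norm at most $C$ and sends $\xi_X,\zeta_Y$ to $U_n,U_m$. By (C.1), $\|U_n\|\le CsM(X)^2$ and $\|U_m\|\le CsM(Y)^2$. Applying the map to any coupling of the signatures gives

$$C\sqrt{T_1}\ge\|U_n\|_2-\|U_m\|_2=\frac{\Gamma}{\|U_n\|_2+\|U_m\|_2}\ge cs.\tag{C.2}$$

**Small $s$.** If $s\le d^{-1/3}$, then Theorem 4.1 and (C.2) bound the error by $Cd^{1/12}(s+d^{-1/2})\le Cd^{-1/4}$.

**Large $s$.** If $s>d^{-1/3}$, consider the authenticator that accepts when

$$\sum_i\big(2\langle Z_i,U_n(x_i)\rangle-\|U_n(x_i)\|^2\big)>d\|U_m\|_2^2+d\Gamma/2 .$$

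For a genuine sample the sum has mean $d\|U_n\|_2^2$ and variance at most $Cds^2$.

For a fake sample, write $U_n(\tilde X_i)=U_m(Y_i)+e_i$ and $H=\sum_i\|e_i\|^2$. The sum equals its value at $e=0$ plus the remainder $2\sum_i\langle Z_i-U_m(Y_i),e_i\rangle-H$. The first part has mean $d\|U_m\|_2^2$ and variance at most $Cds^2$. Given $(Y,\tilde X)$, the remainder has mean $-H$ and variance at most $CH$. It therefore exceeds $d\Gamma/4$ with probability at most $CH/(H+d\Gamma/4)^2\le C/(d\Gamma)$.

Chebyshev's inequality gives $1-V_{game}\le C/(ds^2)\le Cd^{-1/3}$. By (C.2), the same bound holds for $1-\Phi(\sqrt{dT_1}/2)$. □

### C.2 Proof of Corollary 4.3

Constants may depend on $n,k$, and we may assume that $\eta$ is small. Drop the feature index.

The summands of $S_j$ are centered, so $\|S_j\|_2=\sqrt j\,\|K\|$. Lemma B.1 gives the lower bound in (4.4). For the upper bound, take $S_m$ to be a partial sum of $S_n$, so that $\mathbb E[S_m|S_n]=(m/n)S_n$.

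The density of $j$ observations relative to $\bar f^{\otimes j}$ is

$$p_j=1+\sum_{J\subseteq\{1,\dots,j\},\ |J|\ge2}K_J,\qquad K_J=\mathbb E\prod_{l\in J}g_\Theta(z_l).$$

Here $|K_J|\le\eta^2$. With $\Theta'$ an independent copy of $\Theta$,

$$\|K_J\|^2=\mathbb E\langle g_\Theta,g_{\Theta'}\rangle^{|J|}\le\eta^{2(|J|-2)}\|K\|^2 .$$

Since $\xi_x(a)=p_{k+n}(a,x)/(p_k(a)p_n(x))-1$, it follows that $|\xi|=O(\eta^2)$ and

$$\xi_x(a)=\sum_{j\le k,\ l\le n}K(a_j,x_l)+O(\eta\|K\|)\quad\text{in }L^2(\bar f^{\otimes(k+n)}).$$

The same holds for $\zeta$, with $m$ in place of $n$. The main term is the image of $\sum_lK(\cdot,x_l)$ under the map $h\mapsto\sum_jh(a_j)$, which multiplies the norms of centered functions by $\sqrt k$.

It remains to change the measures. Replacing $\mu$ by $\bar f^{\otimes k}$ changes norms by a factor $1+O(\eta^2)$. Under a maximal coupling of the law of $X$ with $\bar f^{\otimes n}$, the mean squared difference between the two versions of $S_n$ is at most

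$$2\int\|S_n\|^2\,|p_n-1|\,d\bar f^{\otimes n}=O(\eta^2\|K\|^2),$$

and similarly for $Y$. Lemma B.1 therefore gives

$$\sqrt{T_i}=\sqrt{k\,\mathcal T(S_{i,n},S_{i,m})}+O(\eta\|K_i\|).$$

By (4.4), this is a relative error of $O(\eta)$. The source is $O(\eta^2)$-weak, so the uniform bound of Theorem 4.1 completes the proof. □

## D LEMMAS AND PROOFS FOR SEC. 4.3

### D.1 Notation and technical lemmas

Drop the feature index. The genuine pair $(a,x)$ and the pair $(a,y)$ are standard bivariate normal, with correlations $\rho_n>\rho_m>0$. The log-likelihood ratio is

$$\phi(a,x)=\log\frac{\ell\sigma_m}{\sigma_n}-\frac{a^2-2\rho_nax+x^2}{2\sigma_n^2}+\frac{a^2-2\rho_max/\ell+x^2/\ell^2}{2\sigma_m^2}.$$

Define

$$p=1-\ell^2,\qquad q=\frac{\sigma_m^2}{\sigma_n^2}-1,\qquad h=\frac{\rho_n\ell-\rho_m}{\sigma_n}.$$

**Lemma D.1.** *We have $0<p<q$, and $x\mapsto\mathbb E[\phi(a,x)\mid y]$ is maximized at $x=\ell y$.*

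*Proof.* The polynomial $t^2-\rho_m\rho_nt-\sigma_n^2$ equals $\rho_n(\rho_n-\rho_m)>0$ at $t=1$. At $t=\sigma_n/\sigma_m$ it equals $t\rho_m(t\rho_m-\rho_n)<0$. Thus $\sigma_n/\sigma_m<\ell<1$. This gives $0<p<q$ and shows that $\phi$ is concave in $x$. Since $\mathbb E[a|y]=\rho_my$, the derivative of the conditional mean at $x=\ell y$ is

$$y\Big(\frac1\ell-\frac{\ell-\rho_m\rho_n}{\sigma_n^2}\Big)=0.\qquad\square$$

**Lemma D.2.** *As $\Delta\to0$, uniformly in the correlations, $p^2+q^2+2h^2=\Delta^2(1+O(\Delta))$.*

*Proof.* We have $\sigma_m^2/\sigma_n^2\le e^\Delta$ and

$$\frac d{dt}\operatorname{arccosh}\frac1{1-t^2}=\frac{2}{(1-t^2)\sqrt{2-t^2}}.$$

Write $\rho=\rho_n$, $\sigma=\sigma_n$ and $z=(\rho_n-\rho_m)/\sigma^2$. Integrating from $\rho_m$ to $\rho_n$ gives $\Delta=2z(1+\sigma^2)^{-1/2}(1+O(\Delta))$.

The equation for $\ell$ can be rewritten as $(1-\ell)(1+\sigma^2/\ell)=\rho\sigma^2z$. Hence $1-\ell=\rho\sigma^2z(1+O(z))/(1+\sigma^2)$. Also $q=(\rho_n+\rho_m)z$ and $h=\sigma z-\rho(1-\ell)/\sigma$. Up to errors $O(z^2)$, we obtain

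$$p=\frac{2\rho\sigma^2z}{1+\sigma^2},\qquad q=2\rho z,\qquad h=\frac{2\sigma^3z}{1+\sigma^2}.$$

Using $\rho^2=1-\sigma^2$, we get $p^2+q^2+2h^2=4z^2/(1+\sigma^2)+O(z^3)$. □

### D.2 Proof of Theorem 4.4

Write $T=T_G$, $e=\epsilon+\epsilon/\sqrt T$ and $S=\sum_i\phi_i$. We may assume that $\eta=e^{2/3}$ is below a small absolute constant.

**The attacker's guarantee.** Under the genuine law and under $\mathcal G^*$, the centered observations have the same law and are independent of the sample means. The best response to $\mathcal G^*$ is therefore $I[S>0]$.

In one feature, $(x,(a-\rho_nx)/\sigma_n)$ is standard normal under the genuine law. Under $\mathcal G^*$ it is centered normal with covariance $\mathrm{Id}+E$, where

$$E=\begin{pmatrix}-p&-\ell h\\-\ell h&q+h^2\end{pmatrix}.$$

By Lemma D.2, the eigenvalues $\kappa_j$ of all these blocks satisfy $\max_j|\kappa_j|=O(\epsilon)$ and $\sum_j\kappa_j^2=2T(1+O(\epsilon))$. In the corresponding coordinates $w_j$,

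$$S=\frac12\sum_j\Big(\log(1+\kappa_j)-\frac{\kappa_j}{1+\kappa_j}w_j^2\Big).$$

Thus $S$ has mean $\pm\frac12T(1+O(\epsilon))$ and variance $T(1+O(\epsilon))$ under the two laws. Fact A.2 gives

$$\mathbb P_{\text{genuine}}[S>0]=\Phi(\sqrt T/2)+O(e),\qquad\mathbb P_{\mathcal G^*}[S>0]=\Phi(-\sqrt T/2)+O(e).\tag{D.1}$$

This proves the required bound on $V(\mathcal D,\mathcal G^*)$.

**Fake samples.** Fix any attacker and condition on $(Y,\tilde X)$. Then $a_i=\rho_{i,m}y_i+\sigma_{i,m}Z_i$, with $Z_i$ independent standard normals. For numbers $B_i$ determined by $(x_i,y_i)$,

$$S=\mathbb E[S|Y,\tilde X]+N,\qquad N=\sum_i\Big(B_iZ_i-\frac{q_i}2(Z_i^2-1)\Big),\qquad R=\sum_i(B_i-q_iZ_i)^2 .$$

By Lemma D.1, $\mathbb E[S|Y,\tilde X]\le F(Y)$, where $F(Y)$ is its value under $\mathcal G^*$. Under $\mathcal G^*$ we have $B_i=\sqrt{1+q_i}\,h_iy_i$. Hence

$$R_0=\sum_i\big((1+q_i)h_i^2+q_i^2\big),$$

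which is within constant factors of $T$ by Lemmas D.1 and D.2.

The conditional mean of $R$ is $\bar R=\sum_i(B_i^2+q_i^2)$, and its conditional variance is $O(\epsilon^2\bar R)$. The conditional variance of $N$ is $\bar R-\frac12\sum_iq_i^2$. Set $W_0=R_0-\frac12\sum_iq_i^2\ge R_0/2$. There are two cases.

1. If $|\bar R-R_0|>2\eta R_0$, passing the test on $R$ requires $|R-\bar R|\ge|\bar R-R_0|/2$. By Chebyshev's inequality, this has probability $O(\epsilon^2/(\eta^2T))=O(\eta)$.
2. Otherwise $N$ has variance $W_0(1+O(\eta))$. By Fact A.2, it is within Kolmogorov distance $O(\eta)$ of $\mathcal N(0,W_0)$.

Every attacker therefore succeeds with probability at most $\alpha+O(\eta)$, where $\alpha=\mathbb E\,\Phi(F(Y)/\sqrt{W_0})$.

To evaluate $\alpha$, consider $\mathcal G^*$. Under it, $\bar R$ has mean $R_0$ and variance $O(\epsilon^2T)$, so the second case holds with probability $1-O(\eta)$. Hence $\mathbb P_{\mathcal G^*}[S>0]=\alpha+O(\eta)$, and (D.1) gives $\alpha=\Phi(-\sqrt T/2)+O(\eta)$.

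**Genuine samples.** Under both the genuine law and $\mathcal G^*$, the statistic $R$ is a sum of squares of independent centered Gaussian linear forms. Their variances are $O(\epsilon^2)$, and they agree under the two laws up to a factor $1+O(\epsilon)$. Under the genuine law, therefore,

$$\mathbb E(R-R_0)^2=O(\epsilon^2T^2+\epsilon^2T)=O(e^2R_0^2).$$

The test on $R$ thus fails with probability $O(e^2/\eta^2)=O(\eta)$. Together with (D.1), this proves $V(\mathcal D^*,\mathcal G)\ge\Phi(\sqrt T/2)-O(\eta)$ for every $\mathcal G$.

**Proportional covariances.** Now all $\Delta_i$ equal some $\Delta$, and $e=\Delta+\sqrt{2/d}$. Put $\Delta_0=4\sqrt{(\log d)/d}$. If $\Delta\le\Delta_0$, the claim follows from the first part.

If $\Delta>\Delta_0$, let the authenticator replace each $x_i$ by $cx_i+\sqrt{1-c^2}\,Z_i'$, with fresh standard normals $Z_i'$. This lowers $\rho_n$ to $c\rho_n$, and we choose $c$ so that $\Delta$ becomes $\Delta_0$. The argument above used only $0<\rho_m<\rho_n<1$, so it applies with $T=8\log d$. It gives $V_{game}\ge1-1/d-O(\Delta_0^{2/3})$. Since also $\Phi(\sqrt{T_G}/2)\ge1-1/d$, the claim follows. □
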